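\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm,algorithm,algorithmic}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}[1]{\mathbf{#1}}
\newcommand{\Am}{\B{A}}
\newcommand{\Bm}{\B{B}}
\newcommand{\Mm}{\B{M}}
\newcommand{\IM}{\B{I}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Cov}[1]{\bm{\Sigma}_{#1}}
\newcommand{\gap}{\Delta}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\nm}[1]{\left\|#1\right\|}
\DeclareMathOperator{\dist}{dist}

\title{Reduced Bases for Dominant Generalized Eigenspaces\\ Converge at the Accelerated Rate}
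\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a family of symmetric definite pencils that depends affinely on $p$ parameters. How large must a single subspace be if it is to contain, up to an angle $\epsilon$, every top-$k$ eigenspace of the family that has relative gap at least $\gap$? Analytic perturbation theory gives a dimension of order $\gap^{-p}\log^p(1/\epsilon)$. We show that the true order, for fixed $k$ and $\epsilon\le\gap$, is $\gap^{-p/2}\log^p(1/\epsilon)$. The square root that momentum brings to the power method is thus available in every parameter direction. For one parameter and $\epsilon\le\gap/k$ we also determine the dependence on $k$. The answer is $\Theta(k\gap^{-1/2}\log(1/\epsilon))$, the number of vectors generated by one run of the accelerated block power method. For several parameters and growing $k$, our bounds are within one logarithmic factor of each other. The upper bounds allow eigenvalue crossings, and the lower bound holds without them. The results give convergence rates for Rayleigh--Ritz on previously computed eigenvectors, and they are sharp for regularized canonical correlation analysis.
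\end{abstract}

\section{Introduction}
Large generalized eigenproblems are rarely solved only once. The matrices contain regularization weights or material constants, and the dominant eigenvectors are wanted for many values of them. It is common to keep the eigenvectors computed so far and to look for the next ones in their span. The method succeeds if all the relevant eigenvectors lie near one subspace of small dimension.

In this paper, we determine this dimension for the problem
\begin{align}\label{eq:EP}
\Am w=\lambda\,\Bm(\gamma)w,\qquad \Bm(\gamma)=\Bm_0+\gamma_1\Bm_1+\dots+\gamma_p\Bm_p,
\end{align}
where all matrices are real and symmetric and $\Bm(\gamma)$ is positive definite. Ridge-regularized Fisher discriminant analysis and canonical correlation analysis (CCA) have this form. Taking $\Am=\IM$ and adding a shift, so does the computation of the lowest eigenvectors of any affine symmetric family.

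Our starting point is the noisy accelerated power iteration (\texttt{NAPI}) of Mai and Johansson~\cite{MJ19}. It rests on the fact that $(\Bm^{-1}\Am)^s$ can be replaced by a polynomial of degree about $\sqrt s$, which turns the factor $1/\gap$ of the power method into $1/\sqrt\gap$. Their experiments treat each value of the regularization as a new problem. We ask whether the same matrix power can also be compressed, by the same square root, \emph{as a function of the parameters}. It can, and this determines how quickly old solutions come to span new ones.

\subsection{Related Work}
Table~\ref{table:1} compares our results with what earlier arguments give in our normalization.

\subsubsection{Solvers for a single pencil}
Ge et al.~\cite{GJK16} implemented the power method with warm-started inexact least-squares solves. Accelerated rates were then obtained by shift-and-invert~\cite{AZL17} and by momentum~\cite{MJ19}. Sharp noise conditions for the momentum iteration are given in~\cite{AEM26}. We use the solver as a black box, so our proofs do not depend on these analyses.

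\subsubsection{Reduced bases and perturbation theory}
Projection onto previously computed eigenvectors is known as the reduced basis method, subspace acceleration~\cite{SK16}, or eigenvector continuation~\cite{FHI18}. Its a priori analysis relies on analytic dependence of an isolated eigenspace on the parameters; see~\cite{AS12,SK16,GS24,HN26}. In particular, Srivastava~\cite{Sri26} bounds the Kolmogorov width of the lowest bands of a periodic operator by continuing them to a complex neighborhood whose radius is proportional to the gap. Such a radius leads to $\gap^{-p}$ patches with $\log^p(1/\epsilon)$ terms on each. No argument that uses only the isolation of the eigenvalues can give our bounds (Remark~\ref{rmk:interior}).

\subsubsection{Square roots from convexity}
A Lipschitz convex function of $p$ variables is approximated to accuracy $\delta$ by $\mathcal O(\delta^{-p/2})$ tangent planes~\cite{Dud74}. For $p=1$, this is the complexity of approximate regularization paths~\cite{GMLS12}. To turn eigenvalue accuracy into an angle $\epsilon$, one needs $\delta\approx\gap\epsilon^2$. In a similar spirit, Chiang, Xu and Somma~\cite{CXS14} proved that the ground states of a uniformly gapped one-parameter affine family form a curve of length $\mathcal O(\gap^{-1/2})$. These arguments have the square root of the gap, but they converge only algebraically in $\epsilon$.

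\begin{table}[t]
\caption{Dimension needed to capture all dominant eigenspaces with gap $\gap$ to accuracy $\epsilon$. Here $L=\log(1/\epsilon)$, $p$ is fixed and $\epsilon$ is small.}
\label{table:1}
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|l|l}
\hline\hline
Argument & Range & Dimension\\
\hline
Analytic perturbation, cf.~\cite{AS12,SK16,Sri26} & fixed $k$ & $\mathcal O(\gap^{-p}L^p)$\\
Convexity, cf.~\cite{Dud74,GMLS12,CXS14} & $k=1$ & $\mathcal O(\gap^{-p/2}\epsilon^{-p})$\\
\hline
Theorem~\ref{thm:novel} & fixed $k$ & $\mathcal O(\gap^{-p/2}L^p)$\\
Theorem~\ref{thm:k}(a) & all $k$, $p=1$ & $\mathcal O(k\gap^{-1/2}L)$\\
Theorem~\ref{thm:k}(b) & all $k$ & $\mathcal O(k\gap^{-p/2}L^{p+1})$\\
Theorem~\ref{thm:lower} & all $k$ & $\Omega(k\gap^{-p/2}L^p)$\\
\hline
\end{tabular}
\end{center}
\end{table}

\subsection{Contributions}
To our knowledge, these are the first bounds that combine exponential convergence with the square root of the gap.
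\begin{itemize}
\item We show that $(\Bm(\gamma)^{-1}\Am)^s$ is a linear combination of $\mathcal O((sL)^{p/2})$ fixed matrices, up to a \emph{relative} error $\mathcal O(e^{-L})$. This needs no gap assumption (Theorem~\ref{thm:power}).
\item We bound the number of times that the span of earlier solutions can fail to contain the next one. The bound holds for every sequence of parameters and for inexact solutions. It depends neither on the matrix size nor on the condition number of $\Bm_0$ (Theorem~\ref{thm:novel}).
\item We give dimension bounds that are linear in $k$ (Theorem~\ref{thm:k}) and a lower bound (Theorem~\ref{thm:lower}), with the sharpness shown in Table~\ref{table:1}. The hard eigenvectors are trajectories of the momentum recursion.
\end{itemize}

\subsection{Notation}
We write $\nm{\cdot}$ for the Euclidean and spectral norms. The letters $C,c$ denote positive constants that depend only on $p$ and may change from line to line. Throughout, $0<\gap,\epsilon\le1/2$. The matrices in~\eqref{eq:EP} are $d\times d$, with $k<d$ and $k\le\operatorname{rank}\Am$. The eigenvalues of $\Mm(\gamma)=\Bm(\gamma)^{-1}\Am$ are ordered as $|\lambda_1(\gamma)|\ge\dots\ge|\lambda_d(\gamma)|$, and
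\[
S(\gamma)=\sum_{i=1}^k\log|\lambda_i(\gamma)|.
\]
The $k$th compound (exterior power) of a matrix $\B X$ is $\wedge^k\B X$. It is multiplicative in $\B X$, and its norm is the product of the $k$ largest singular values of $\B X$.

\subsection{Preliminaries}
We first fix the scale of the parameters.

\begin{definition}[Regular family]
The family~\eqref{eq:EP} is regular if $\Bm_0\succ0$ and $\frac12\Bm_0\preceq\Bm(\gamma)\preceq\frac32\Bm_0$ for all $\gamma\in[-2,2]^p$.
\end{definition}

We study a regular family on the inner cube $[-1,1]^p$. Any compact set on which $\Bm(\gamma)\succ0$ is covered by finitely many rescaled inner cubes, and their number does not depend on $k$, $\gap$ or $\epsilon$. For subspaces $\cU$ and $\cV$, let
\[
\sin\theta(\cU,\cV)=\max\{\dist(u,\cV): u\in\cU \text{ a unit vector}\},
\]
with lengths measured in the $\Bm_0$-inner product. Using $\Bm(\gamma)$ instead changes this quantity by a factor of at most $\sqrt3$. In the upper bounds we apply a congruence and assume $\Bm_0=\IM$.

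\begin{definition}[Reduced dimension]
Let $\Gamma$ be the set of $\gamma\in[-1,1]^p$ with $|\lambda_{k+1}(\gamma)|\le(1-\gap)|\lambda_k(\gamma)|$. For $\gamma\in\Gamma$, let $\cU(\gamma)$ be the span of the top $k$ eigenvectors. We denote by $\cN(\epsilon)$ the least dimension of a subspace $\cV$ such that $\sin\theta(\cU(\gamma),\cV)\le\epsilon$ for all $\gamma\in\Gamma$.
\end{definition}

Thus $\cN$ is the inverse function of the Kolmogorov width. Nothing is assumed about the gap outside $\Gamma$. The next lemma is the volume argument of DeVore, Petrova and Wojtaszczyk~\cite{DPW13}.

\begin{lemma}\label{lem:vol}
Let $v_1,\dots,v_{2n}$ be unit vectors, each at distance at least $\epsilon$ from the span of its predecessors. If they all lie within $\eta$ of a subspace of dimension at most $n$, then $\eta\ge\epsilon^2/2$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:aux}.
\end{proof}

\section{Matrix Powers with Parameters}

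\subsection{Why should the parameters be accelerated?}
For $k=1$ and $s\approx\gap^{-1}\log(1/\epsilon)$, the power iterate $\Mm(\gamma)^sw_0$ points along the leading eigenvector. We would like to expand it in a few fixed vectors. The difficulty is that its length varies over the cube by a factor that can be exponential in $s$. The usual estimates for polynomial approximation in $\gamma$ then call for a degree proportional to $s$ before the relative error is small everywhere. Replacing $x^s$ by a polynomial of degree about $\sqrt s$, as in~\cite{SV14,MJ19}, does not settle the matter, because that polynomial has to be retuned for each $\gamma$.

We use a different property of dominant eigenvalues: giving the parameters an imaginary part, however large, cannot make the powers grow faster.

\begin{lemma}\label{lem:tube}
For a regular family, $\Mm(z)$ is holomorphic near the tube $[-2,2]^p+\ii\R^p$. For all $x,x'\in[-2,2]^p$, $y\in\R^p$ and integers $s\ge1$,
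\begin{align}\label{eq:tube}
\nm{\wedge^k\Mm(x+\ii y)^s}\le3^{k/2}e^{sS(x)},
\end{align}
and $|\lambda_i(x')|\le3|\lambda_i(x)|$ for every $i$. Moreover, $S$ is convex on $[-2,2]^p$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:aux}.
\end{proof}

\subsection{A short expansion of the matrix power}
Multiply $\Mm(z)^s$ by $\exp(2s\sum_iz_i^2)$. By~\eqref{eq:tube}, the product decays like a Gaussian of width $1/\sqrt s$ in the imaginary directions. We can therefore make it periodic in these directions, with period about $\sqrt{L/s}$, and barely change its values at real points. Only about $\sqrt{sL}$ Fourier modes per direction then matter. Periodizing against a Gaussian is a classical device (see, e.g.,~\cite{MS07}). Its advantage here is that every error at the point $\gamma$ is proportional to $e^{sS(\gamma)}$.

\begin{theorem}\label{thm:power}
For a regular family, an integer $s$ and a number $1\le L\le s$, there are at most $C(ksL)^{p/2}$ real matrices $\B Z_\alpha$ and real functions $c_\alpha$ such that
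\[
\Big\|\wedge^k\Mm(\gamma)^s-\sum_\alpha c_\alpha(\gamma)\B Z_\alpha\Big\|\le C\,3^{k/2}e^{-L}e^{sS(\gamma)}
\qquad\text{for all }\gamma\in[-1,1]^p.
\]
The functions $c_\alpha$ are Gaussians that do not depend on the matrices of the family.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:power}.
\end{proof}

\section{Recycling Generalized Eigenvectors}

\subsection{Description of the algorithm}
Algorithm~\ref{alg:1} is the standard reduced basis method. Step~3 may use \texttt{NAPI} or any other solver. Once the projected matrices are formed, a new parameter costs one eigenproblem of size at most $kn$.

\begin{algorithm}[h]
\caption{Rayleigh--Ritz on recycled eigenvectors}\label{alg:1}
\begin{algorithmic}[1]
\REQUIRE Parameters $\gamma^1,\dots,\gamma^n\in[-1,1]^p$, possibly chosen adaptively, and $\epsilon$.
\STATE $\cV_0\gets\{0\}$
\FOR{$t=1,\dots,n$}
\STATE Compute a $k$-dimensional $\cW_t$ such that $\sin\theta(\cU(\gamma^t),\cW_t)\le\epsilon^2/(32\sqrt k)$ if $\gamma^t\in\Gamma$
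\STATE $\cV_t\gets\cV_{t-1}+\cW_t$
\ENDFOR
\STATE Project $\Am,\Bm_0,\dots,\Bm_p$ onto $\cV_n$
\ENSURE For any $\gamma$, the top-$k$ eigenspace $\widehat{\cU}(\gamma)$ of the projected pencil.
\end{algorithmic}
\end{algorithm}

\subsection{Convergence argument}
Call the index $t$ \emph{novel} if $\gamma^t\in\Gamma$ and $\sin\theta(\cU(\gamma^t),\cV_{t-1})>\epsilon$.

\begin{theorem}\label{thm:novel}
For a regular family and any sequence of parameters, of any length, the number of novel indices is at most
\[
m=C\Big(\frac k\gap\Big)^{p/2}\Big(k+\log\frac1{\gap\epsilon}\Big)^p .
\]
In particular, $\cN(\epsilon)\le km$, and a suitable subspace is spanned by at most $m$ of the spaces $\cU(\gamma)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:novel}.
\end{proof}

To benefit from this bound, the user does not have to recognize the novel indices.

\begin{corollary}\label{cor:iid}
Let $\gamma^1,\dots,\gamma^n$ and $\gamma$ be independent samples from any distribution on $[-1,1]^p$. With probability at least $1-m/n$, either $\gamma\notin\Gamma$, or the sine of the largest $\Bm(\gamma)$-angle between $\cU(\gamma)$ and $\widehat{\cU}(\gamma)$ is at most $4\epsilon|\lambda_1(\gamma)|/(\gap|\lambda_k(\gamma)|)$.
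\end{corollary}
\begin{proof}
See Appendix~\ref{app:novel}.
\end{proof}

\subsection{Extension to large $k$}
The use of compound matrices costs a power of $k$. Two further arguments avoid this loss. For one parameter, we represent the subspace iterate by a meromorphic matrix function and pay one dimension for each pole. For several parameters, we use the fact that having $\mathcal O(k)$ negative eigenvalues is preserved under convex combinations in a space of fixed dimension.

\begin{theorem}\label{thm:k}
Consider a regular family.
\begin{itemize}
\item[(a)] If $p=1$, then $\displaystyle\cN(\epsilon)\le\frac{Ck}{\sqrt\gap}\log\frac k{\gap\epsilon}$.
\item[(b)] For every $p$, $\displaystyle\cN(\epsilon)\le\frac{Ck}{\gap^{p/2}}\log^{p+1}\frac{k\varrho}{\gap\epsilon}$, where $\varrho=|\lambda_1(0)/\lambda_k(0)|$.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:k}.
\end{proof}

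\subsection{A lower bound from the momentum recursion}
Let $\rho=e^h$ with $h>0$ small, and let $t=\cos\phi$. The scalar momentum recursion
\begin{align}\label{eq:mom}
v_{j+1}=\frac{2t}{\rho}\,v_j-\frac1{\rho^2}\,v_{j-1},\qquad v_{-1}=0,
\end{align}
has the solution $v_j=\rho^{-j}\sin((j+1)\phi)$. As $t$ varies, these trajectories fill about $h^{-1}\log(1/\epsilon)$ dimensions at accuracy $\epsilon$. Each trajectory minimizes the sum of the squared residuals of~\eqref{eq:mom}, in the manner of a history state~\cite{KSV02}. This quadratic form has a gap of order $h^2$. It is affine in $t$, apart from a multiple of the identity and a negligible boundary term.

\begin{theorem}\label{thm:lower}
For all $p,k\ge1$ and $\gap,\epsilon\le c$, there is a regular family with $\Am=\IM$ and $\Gamma=[-1,1]^p$ for which
\[
\cN(\epsilon)\ge c\,k\,\gap^{-p/2}\log^p\frac1\epsilon .
\]
\end{theorem}
\begin{proof}
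See Appendix~\ref{app:lower}.
\end{proof}

Hence Theorem~\ref{thm:k}(a) is sharp for $\epsilon\le\gap/k$, and Theorem~\ref{thm:novel} is sharp for fixed $k$ and $\epsilon\le\gap$.

\begin{remark}\label{rmk:interior}
Interior eigenvectors are not accelerated. Let $\B D(t)$ be the residual matrix of~\eqref{eq:mom}, defined in Appendix~\ref{app:lower}. The family
\[
\Am=\IM,\qquad\Bm(\gamma)=16\,\IM+\begin{bmatrix}\B 0&\B D(\gamma/2)^\top\\ \B D(\gamma/2)&\B 0\end{bmatrix}
\]
is regular, and its middle eigenvector is $(v,0)$. By~\eqref{eq:sv}, its relative distance from the rest of the spectrum is now at least $ch$. The trajectories $v$ still need $ch^{-1}\log(1/\epsilon)$ dimensions, by the count in that appendix. So the factor $1/\gap$ from perturbation theory is necessary for interior eigenvectors.
\end{remark}

\section{Application to CCA}
CCA with covariance matrices $\Cov{ij}$ and ridge weights $r_1,r_2>0$ is the problem~\eqref{eq:EP} with
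\[
\Am=\begin{bmatrix}\B 0&\Cov{12}\\ \Cov{12}^\top&\B 0\end{bmatrix},\qquad
\Bm=\begin{bmatrix}\Cov{11}+r_1\IM&\B 0\\ \B 0&\Cov{22}+r_2\IM\end{bmatrix}.
\]
Its nonzero eigenvalues are the canonical correlations $\sigma_i$ and their negatives. Its top-$2k$ eigenspace is the direct sum of the top-$k$ canonical spaces of the two views. The substitution $r_i=\bar r_i(1+\gamma_i/4)$ gives a regular family for any data and any $\bar r_i>0$. The weights may vary independently ($p=2$), or be tied as in the experiments of~\cite{MJ19} ($p=1$).

\begin{corollary}\label{cor:cca}
Let $\gap\le c$ and $\epsilon\le\gap/k$, and let the weights range over $r_i\in[\frac34\bar r_i,\frac54\bar r_i]$. Consider the least dimension of a subspace that captures, to accuracy $\epsilon$, the top-$k$ canonical spaces at all weights with $\sigma_{k+1}\le(1-\gap)\sigma_k$. In the worst case over the data, it is
\[
\Theta\Big(\frac k{\sqrt\gap}\log\frac1\epsilon\Big)\ \text{ for tied weights},\qquad
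\Theta\Big(\frac1\gap\log^2\frac1\epsilon\Big)\ \text{ for independent weights and fixed }k.
\]
\end{corollary}
\begin{proof}
The upper bounds are Theorems~\ref{thm:k}(a) and~\ref{thm:novel} with $2k$ in place of $k$. For the lower bounds, see Appendix~\ref{app:lower}.
\end{proof}

For weights in a wider range $[r_{\min},r_{\max}]$, the upper bounds are multiplied by the number of boxes, which is $\mathcal O(1+\log^p(r_{\max}/r_{\min}))$.

\section{Conclusion}
For fixed $k$, the dominant eigenspaces of an affine family are approximated by $n$-dimensional subspaces at the exponential rate $\exp(-\Theta(\sqrt\gap\,n^{1/p}))$ in the worst case, and subspaces spanned by previous solutions attain this rate. Two gaps remain. For $p\ge2$ and growing $k$, we have not removed the extra logarithm in Theorem~\ref{thm:k}(b). For $\epsilon$ much larger than $\gap/k$, our upper bounds contain $\log(k/\gap)$ where the lower bound has only $\log(1/\epsilon)$.

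\appendix

\section{Proof of Auxiliary Lemmas}\label{app:aux}

\subsection{Proof of Lemma~\ref{lem:vol}}
By Gram--Schmidt, the product of the singular values of $[v_1,\dots,v_{2n}]$ is at least $\epsilon^{2n}$. The squares of the $n$ largest ones sum to at most $2n$. The squares of the other $n$ sum to at most $2n\eta^2$, by the Eckart--Young theorem. Applying the arithmetic--geometric mean inequality to each group gives $\epsilon^{2n}\le2^{n/2}(2\eta^2)^{n/2}=(2\eta)^n$.

\subsection{Proof of Lemma~\ref{lem:tube}}
Let $\widehat\Mm(x)=\Bm(x)^{-1/2}\Am\Bm(x)^{-1/2}$, whose singular values are the $|\lambda_i(x)|$. Whenever $\Bm(x)\succ0$, we can write $\Bm(x+\ii y)=\Bm(x)^{1/2}(\IM+\ii\B E)\Bm(x)^{1/2}$ with $\B E$ real and symmetric. So $\Bm(x+\ii y)$ is invertible, and
\[
\Mm(x+\ii y)^s=\Bm(x)^{-1/2}\big[(\IM+\ii\B E)^{-1}\widehat\Mm(x)\big]^s\Bm(x)^{1/2}.
\]
Now~\eqref{eq:tube} follows from $\|(\IM+\ii\B E)^{-1}\|\le1$, $\|\wedge^k\widehat\Mm(x)\|=e^{S(x)}$ and $\|\Bm(x)^{-1/2}\|\|\Bm(x)^{1/2}\|\le\sqrt3$.

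Next, $\widehat\Mm(x')=\B T\widehat\Mm(x)\B T^\top$ with $\B T=\Bm(x')^{-1/2}\Bm(x)^{1/2}$. Since $\nm{\B T}^2\le3$, we get $|\lambda_i(x')|\le3|\lambda_i(x)|$.

Finally, apply the three-lines theorem to the bounded function $\zeta\mapsto\wedge^k\Mm(x+\zeta(x'-x))^s$ on $0\le\operatorname{Re}\zeta\le1$. The norm dominates the spectral radius, so for $t\in[0,1]$,
\[
sS\big((1-t)x+tx'\big)\le\tfrac k2\log3+s\big[(1-t)S(x)+tS(x')\big].
\]
Dividing by $s$ and letting $s\to\infty$ proves convexity.

\section{Proof of Theorem~\ref{thm:power}}\label{app:power}
Let $a=2ks$ and $h=\sqrt{L/a}\le1$, and put
\[
\B F(z)=e^{a\sum_iz_i^2}\wedge^k\Mm(z)^s,\qquad \Psi(x)=3^{k/2}e^{a\nm x^2+sS(x)}.
\]
By~\eqref{eq:tube}, $\nm{\B F(x+\ii y)}\le\Psi(x)e^{-a\nm y^2}$. Hence
\[
\B Z(z)=\sum_{j\in\Z^p}\B F(z+\ii hj)
\]
is continuous on the tube, holomorphic in its interior, and has period $\ii h$ in each variable. For real $x$,
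\begin{align}\label{eq:alias}
\nm{\B Z(x)-\B F(x)}\le\Psi(x)\sum_{j\ne0}e^{-L\nm j^2}\le Ce^{-L}\Psi(x).
\end{align}
For every real $\tau$ we have $\sum_{l\in\Z}e^{-a(\tau+hl)^2}\le1+\sqrt{\pi/L}\le3$. Therefore $\nm{\B Z(x+\ii y)}\le3^p\Psi(x)$.

Expanding in a Fourier series in $y$ gives $\B Z(z)=\sum_{\alpha\in\Z^p}\B Z_\alpha e^{2\pi\alpha^\top z/h}$, where
\[
\B Z_\alpha=h^{-p}\int_{[0,h]^p}\B Z(x'+\ii y)\,e^{-2\pi\alpha^\top(x'+\ii y)/h}\,dy .
\]
By Cauchy's theorem and periodicity, the integral does not depend on $x'\in[-2,2]^p$. Given $x\in[-1,1]^p$ and $\alpha$, choose $x'=x+\operatorname{sign}(\alpha)$. Then $\nm{x'}^2-\nm x^2\le3p$, and $s(S(x')-S(x))\le sk\log3\le a$ by Lemma~\ref{lem:tube}. It follows that
\[
\nm{\B Z_\alpha}e^{2\pi\alpha^\top x/h}\le3^p\,\Psi(x)\exp\big((3p+1)a-2\pi\nm\alpha_1/h\big).
\]
Let $R=(p+1)ah=(p+1)\sqrt{aL}$. Since $h\le1$,
\begin{align}\label{eq:tail}
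\sum_{\nm\alpha_1>R}\nm{\B Z_\alpha}e^{2\pi\alpha^\top x/h}
\le3^p\,\Psi(x)\,e^{(3p+1)a-\pi(p+1)a}\sum_{\alpha\in\Z^p}e^{-\pi\nm\alpha_1}\le Ce^{-L}\Psi(x).
\end{align}
Combine~\eqref{eq:alias} and~\eqref{eq:tail} and divide by $e^{a\nm x^2}$. This gives the claimed inequality with
\[
c_\alpha(x)=\exp\big(2\pi\alpha^\top x/h-a\nm x^2\big),\qquad\nm\alpha_1\le R .
\]
There are at most $(2R+1)^p\le C(ksL)^{p/2}$ terms. Since $\Mm(x)$ and $c_\alpha(x)$ are real, we may replace each $\B Z_\alpha$ by its real part.

\section{Proof of Theorem~\ref{thm:novel} and Corollary~\ref{cor:iid}}\label{app:novel}

\subsection{Proof of Theorem~\ref{thm:novel}}
Let $\ell=k+\log(1/(\gap\epsilon))$ and $n=\lceil C_0(k/\gap)^{p/2}\ell^p\rceil$, where $C_0$ is chosen below. Suppose that there are $N=2n$ novel indices, and relabel them $1,\dots,N$. Let $\omega_t\in\wedge^k\R^d$ be the wedge product of an orthonormal basis of $\cU(\gamma^t)$.

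\emph{The vectors $\omega_t$ are close to a small subspace.} Let $L\ge1$, and let $s$ be the least even integer with $s\ge L/\gap$. The eigenvalues of $\wedge^k\Mm(\gamma^t)$ are the products of $k$ eigenvalues of $\Mm(\gamma^t)$ with distinct indices. The one belonging to $\omega_t$ has modulus $e^{S(\gamma^t)}$, and all others have modulus at most $(1-\gap)e^{S(\gamma^t)}$. The matrix is symmetrized by a similarity of condition number at most $3^{k/2}$. Hence
\[
\nm{e^{-sS(\gamma^t)}\wedge^k\Mm(\gamma^t)^s-\omega_t\nu_t^\top}\le3^{k/2}e^{-L},
\]
where $\omega_t\nu_t^\top$ is the spectral projector. In particular $\nu_t^\top\omega_t=1$, so $\nm{\nu_t}\ge1$.

Let $g$ be a standard Gaussian vector in the span of $\nu_1,\dots,\nu_N$. Each event $|\nu_t^\top g|<1/(2N)$ has probability at most $0.4/N$, and $\nm g>2N$ has probability at most $1/4$. Fix a $g$ for which none of these events occurs. By Theorem~\ref{thm:power},
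\[
\dist\big(\omega_t,\operatorname{span}\{\B Z_\alpha g\}\big)\le CN^23^{k/2}e^{-L}\qquad\text{for all }t.
\]
The right-hand side is at most $\epsilon^2/16$ for $L=C(k+\log(N/\epsilon))$. The span then has dimension at most
\[
C(k/\gap)^{p/2}L^p\le C(1+\log C_0)^p(k/\gap)^{p/2}\ell^p,
\]
which is at most $n$ if $C_0$ is large enough.

\emph{The computed subspaces are far from dependent.} Let $\tilde\omega_t$ be the unit wedge vector of $\cW_t$. With a suitable sign, $\omega_t^\top\tilde\omega_t=\prod_i\cos\theta_i$, where the $\theta_i$ are the principal angles between $\cU(\gamma^t)$ and $\cW_t$. Thus $\nm{\omega_t-\tilde\omega_t}^2\le2\sum_i\sin^2\theta_i$, and Step~3 gives $\nm{\omega_t-\tilde\omega_t}\le\epsilon^2/20$.

Let $\cV$ be the subspace held just before the novel index $t$, with orthogonal projector $\B P$. The orthogonal projector onto $\wedge^k\cV$ is $\wedge^k\B P$. The norm of $(\wedge^k\B P)\omega_t$ is the product of the singular values of $\B P$ restricted to $\cU(\gamma^t)$, and this is less than $\sqrt{1-\epsilon^2}$ by novelty. So $\dist(\omega_t,\wedge^k\cV)>\epsilon$. All earlier $\tilde\omega_j$ lie in $\wedge^k\cV$, so $\tilde\omega_t$ is at distance at least $\epsilon/2$ from their span.

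On the other hand, all $\tilde\omega_t$ lie within $\epsilon^2/16+\epsilon^2/20<(\epsilon/2)^2/2$ of a subspace of dimension at most $n$. This contradicts Lemma~\ref{lem:vol}.

For the last statement of the theorem, take $\cW_t=\cU(\gamma^t)$ and keep choosing parameters that make $t$ novel, for as long as one exists.

\subsection{Proof of Corollary~\ref{cor:iid}}
Let $f(\cV)$ be the probability that $\gamma\in\Gamma$ and $\sin\theta(\cU(\gamma),\cV)>\epsilon$. This function does not increase when $\cV$ grows. The expected number of novel indices is $\sum_{t=1}^n\E f(\cV_{t-1})$, so $\E f(\cV_n)\le m/n$.

Now let $\gamma\in\Gamma$ satisfy $\sin\theta(\cU(\gamma),\cV_n)\le\epsilon$, and work in the $\Bm(\gamma)$-inner product, in which $\Mm=\Mm(\gamma)$ is self-adjoint. Let $\B P$ be the orthogonal projector onto $\cV_n$, and write $\Mm\B U=\B U\bm\Lambda$ for an orthonormal eigenbasis $\B U$ of $\cU(\gamma)$. Then
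\[
\B P\Mm\B P\B U-\B U\bm\Lambda=\B P\Mm(\B P-\IM)\B U+(\B P-\IM)\B U\bm\Lambda
\]
has norm at most $2\sqrt3\,\epsilon|\lambda_1|$. Compression does not increase singular values, so all but the top $k$ eigenvalues of $\B P\Mm\B P$ lie in $[-|\lambda_{k+1}|,|\lambda_{k+1}|]$. The entries of $\bm\Lambda$ are at distance at least $\gap|\lambda_k|$ from this interval. The Davis--Kahan $\sin\theta$ theorem bounds the sine by the residual divided by this distance, which proves the claim.

\section{Proof of Theorem~\ref{thm:k}}\label{app:k}

\subsection{One parameter}
We prove the following claim. For $0<\eta\le1/2$, any $N$ unit vectors $u_t\in\cU(\gamma^t)$ with $\gamma^t\in\Gamma$ lie within $\eta$ of a subspace of dimension at most
\[
Ck\ell/\sqrt\gap,\qquad\text{where }\ell=\log\frac{kN}{\gap\eta}.
\]
This suffices. Indeed, take $\eta=\epsilon^2/4$ and $N=2n$ with $n=\lceil C_0k\gap^{-1/2}\log(k/(\gap\epsilon))\rceil$. For large $C_0$, the dimension above is at most $n$. By Lemma~\ref{lem:vol}, the process of repeatedly choosing a unit vector of $\bigcup_{\gamma\in\Gamma}\cU(\gamma)$ at distance more than $\epsilon$ from the span of those already chosen stops before $2n$ steps.

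To prove the claim, first project the pencil onto $\sum_t\cU(\gamma^t)$. If this space has dimension $k$, there is nothing to prove. Otherwise the projected family is regular, and each $\cU(\gamma^t)$ is still an eigenspace with the same eigenvalues. Compression does not increase singular values, so it is still dominant with gap at least $\gap$. We may therefore assume $d\le kN$.

\emph{A random normalization.} Let $\B G$ and $\B H$ be independent $d\times k$ standard complex Gaussian matrices, and let $s=\lceil C_1\ell/\gap\rceil$. Define
\[
\B F(z)=\Mm(z)^s\B G,\qquad\B T(z)=\B H^\top\B F(z),\qquad\B X(z)=\B F(z)\B T(z)^{-1}.
\]
Outside a discrete set of nonreal points, $\Mm(z)^s$ has rank at least $k$, and then $\B F(z)$ has rank $k$ almost surely. If $\B Q$ is an orthonormal basis of its range, then $\B X(z)=\B Q\bm\Omega^{-1}$, where $\bm\Omega=\B H^\top\B Q$ is a $k\times k$ standard complex Gaussian matrix. The norm of each row of $\bm\Omega^{-1}$ is distributed as $1/|\xi|$ for a standard complex Gaussian $\xi$, and $\E|\xi|^{-1}=\sqrt\pi$. Hence, for every $s$,
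\begin{align}\label{eq:X}
\E\nm{\B X(z)}=\E\nm{\bm\Omega^{-1}}\le2k .
\end{align}

\emph{Counting the poles.} Let $b_k=\E\log|\det\bm\Omega|$. Gram--Schmidt gives $b_k\ge k\,\E\log|\xi|\ge-k$. We have $\E\log|\det\B T(z)|=\E\log\|\wedge^k\B F(z)\|+b_k$. By~\eqref{eq:tube} and $\E\nm{\B G}^2\le dk$,
\[
\E\log\|\wedge^k\B F(z)\|\le sS(\operatorname{Re}z)+\tfrac k2\log(3dk).
\]
For real $x$, projecting onto the top $k$ left singular vectors of $\Mm(x)^s$ gives
\[
\E\log\|\wedge^k\B F(x)\|\ge\log\|\wedge^k\Mm(x)^s\|+b_k\ge sS(x)-k .
\]
Let $r=\sqrt\gap/4$, and call the points $x\in r\Z$ with $|x|\le1+r/2$ centers. Let $n_x$ be the number of zeros of $\det\B T$ in $|z-x|\le r$, counted with multiplicity. Apply Jensen's formula on the circle of radius $2r$. Together with the convexity of $S$, it yields
\[
(\log2)\,\E n_x\le\tfrac s2\big[S(x+2r)-2S(x)+S(x-2r)\big]+Ck\ell .
\]
The function $S$ is convex and varies by at most $k\log3$ on $[-2,2]$, so it is $3k$-Lipschitz on $[-\frac32,\frac32]$. The second differences telescope along two progressions of step $2r$, and their sum is at most $24kr$. Therefore
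\begin{align}\label{eq:poles}
\E\sum_xn_x\le C(skr+k\ell/r)\le Ck\ell/\sqrt\gap .
\end{align}

Let $\B U_t$ be a $\Bm(\gamma^t)$-orthonormal eigenbasis of $\cU(\gamma^t)$, and put $\B K_t=\B U_t^\top\Bm(\gamma^t)\B G$. The singular values of $\Bm(\gamma^t)\B U_t$ are at least $1/\sqrt2$, so $\E\|\B K_t^{-1}\|\le3k$ as in~\eqref{eq:X}. Let $I_x$ be the mean of $\nm{\B X}$ over the circle $|z-x|=r$. By Markov's inequality, we can fix $\B G$ and $\B H$ so that every $\B T(\gamma^t)$ is invertible and each of
\[
\sum_xn_x,\qquad\sum_xI_x,\qquad\sum_t\|\B K_t^{-1}\|,\qquad\nm{\B G},\qquad\nm{\B H}
\]
is at most six times its expectation. The last four are then at most $e^{C_2\ell}$, with $C_2$ independent of $C_1$. As $I_x$ is finite, $\B X$ has no pole on the circles.

\emph{The subspace.} Suppose that $\det\B T$ has a zero of order $\mu$ at $z_0$. By the local Smith form, the holomorphic row vectors at $z_0$, taken modulo those of the form $f(z)\B T(z)$ with $f$ holomorphic, form a space of dimension $\mu$. So the vectors $v$ for which $v^\top\B X$ is holomorphic at $z_0$ have codimension at most $\mu$. Equivalently, the columns of all coefficients of the principal part of $\B X$ at $z_0$ span at most $\mu$ dimensions.

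In the disc $|z-x|<r$, Cauchy's formula writes $\B X(z)$ as the sum of its principal parts and a series $\sum_{j\ge0}\B Y_{x,j}(z-x)^j$, where
\[
\B Y_{x,j}=\frac1{2\pi\ii}\oint_{|\zeta-x|=r}\frac{\B X(\zeta)}{(\zeta-x)^{j+1}}\,d\zeta,\qquad\nm{\B Y_{x,j}}\le I_xr^{-j}.
\]
Let $J=\lceil C_1\ell\rceil$. Let $\cV\subset\mathbb C^d$ be spanned by the columns of the principal parts and of the $\B Y_{x,j}$ with $j<J$, over all centers. By~\eqref{eq:poles}, $\dim\cV\le Ck\ell/\sqrt\gap$. Every $\gamma^t$ is within $r/2$ of a center, so the component of $\B X(\gamma^t)$ orthogonal to $\cV$ has norm at most $2^{1-J}e^{C_2\ell}$.

Finally, let $\bm\Lambda_t$ contain the top $k$ eigenvalues at $\gamma^t$, and put
\[
w_t=\B F(\gamma^t)\,\B K_t^{-1}\bm\Lambda_t^{-s}\,\B U_t^\top\Bm(\gamma^t)u_t .
\]
The $\Bm(\gamma^t)$-orthogonal projection of $w_t$ onto $\cU(\gamma^t)$ is $u_t$, and $\nm{w_t-u_t}\le C(1-\gap)^se^{2C_2\ell}$. Since $w_t$ is in the range of $\B F(\gamma^t)$, we also have $w_t=\B X(\gamma^t)\B H^\top w_t$. Hence $\dist(w_t,\cV)\le2^{1-J}e^{2C_2\ell}\nm{w_t}$. For large $C_1$, these two bounds give $\dist(u_t,\cV)\le\eta$. Taking real and imaginary parts gives a real subspace of at most twice the dimension, which proves the claim.

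\subsection{Several parameters}
We use the following covering theorem of Arya, da Fonseca and Mount.

\begin{proposition}[\cite{AFM24}]\label{prop:cover}
Let $\cC\subset\R^{p+1}$ be a convex body and $0<\tau\le1$. Then $\cC$ is covered by at most $C\tau^{-p/2}$ centrally symmetric convex bodies whose dilations by $2$ about their centers lie in the dilation of $\cC$ by $1+\tau$ about its centroid.
\end{proposition}

We may take the bodies to be parallelotopes. Indeed, a body $Q$ symmetric about $0$ satisfies $P\subset Q\subset(p+1)P$ for a centered parallelotope $P$ given by an Auerbach basis. So $Q$ is covered by $C$ translates $z+P/2$ with $z\in Q$, and $z+P\subset2Q$.

\emph{A convex body with few small eigenvalues.} Scale $\Am$ so that $|\lambda_k(0)|=1$. Then $\nm\Am=\varrho$, and $\frac13\le|\lambda_k(\gamma)|\le3$ by Lemma~\ref{lem:tube}. For $z=(\gamma,\mu)$, let $\B K(z)=\Bm(\gamma)-\mu\Am$. Let $\cC$ be the convex hull of the points $z\in[-1,1]^p\times[-3,3]$ at which $\B K(z)\succeq\frac\gap2\IM$ holds on some subspace of codimension $k$.

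Testing on the span of the last $d-k$ eigenvectors shows that $\cC$ contains $(\gamma,1/\lambda_i(\gamma))$ for all $\gamma\in\Gamma$ and $i\le k$. It also shows that $\cC$ contains $[-1,1]^p\times[-\frac16,\frac16]$. By Carath\'eodory's theorem, at each $z\in\cC$ we have $\B K(z)\succeq\frac\gap2\IM$ on a subspace of codimension at most $(p+2)k$. Since
\[
\B K\big((1+\tfrac\gap4)z\big)=(1+\tfrac\gap4)\B K(z)-\tfrac\gap4\IM,
\]
the matrix $\B K$ has at most $(p+2)k$ eigenvalues below $\gap/4$ at every point of $(1+\frac\gap4)\cC$.

The centroid $\bar z$ of $\cC$ satisfies $-\bar z/18\in\cC$, so $(1+\tau)\cC-\tau\bar z\subset(1+19\tau)\cC$. Proposition~\ref{prop:cover} with $\tau=\gap/76$ therefore covers $\cC$ by $C\gap^{-p/2}$ parallelotopes $z+P/2$ such that $z+P\subset(1+\frac\gap4)\cC$.

\emph{One parallelotope.} Let $\B R\succeq0$ be the sum, over the vertices of $z+P$, of the negative parts of $\B K-\frac\gap4\IM$. Its rank is at most $2^{p+1}(p+2)k$. We have $\B K+\B R\succeq\frac\gap4\IM$ at the vertices, and hence on all of $z+P$. The problem is now coercive, and we can use a Neumann series as for parametric linear systems~\cite{CD15}.

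Write $\B K(z+y)+\B R=\B K_0+\B E(y)$ with $\B E$ linear. For $y\in P/2$ we have $\B K_0\pm2\B E(y)\succeq0$, so $\|\B K_0^{-1/2}\B E(y)\B K_0^{-1/2}\|\le\frac12$. If $\B K(z+y)u=0$, then $u=\B K_0^{-1}\B Ru-\B K_0^{-1}\B E(y)u$. Iterating gives
\[
u=\sum_{j<J}\big(-\B K_0^{-1}\B E(y)\big)^j\B K_0^{-1}\B R\,u+\big(-\B K_0^{-1}\B E(y)\big)^Ju .
\]
The matrix applied to $u$ in the first term is a polynomial in $y$ with at most $J^{p+1}$ coefficients, each of rank at most $Ck$. So that term lies in a fixed subspace of dimension $CkJ^{p+1}$. The condition number of $\B K_0$ is at most $C\varrho/\gap$, so the second term has norm at most $C2^{-J}\sqrt{\varrho/\gap}\,\nm u$.

Each of the top $k$ eigenvectors at $\gamma\in\Gamma$ lies in the kernel of $\B K$ at a point of $\cC$. Passing from these eigenvectors to an arbitrary unit vector of $\cU(\gamma)$ loses a factor of at most $\sqrt{3k}$. It remains to take $J=\lceil C\log(k\varrho/(\gap\epsilon))\rceil$ and add the subspaces of all parallelotopes.

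\section{Proof of Theorem~\ref{thm:lower} and Corollary~\ref{cor:cca}}\label{app:lower}

\subsection{Proof of Theorem~\ref{thm:lower}}
\emph{The basic matrix.} Let $h=\sqrt{84p\gap}$, which is at most $1/2$ for $\gap\le c$. Let $\rho=e^h$, and let $q$ be a large integer. Define the $(q-1)\times q$ matrix $\B D(t)$ by
\[
(\B D(t)v)_j=\tfrac12\big(\rho v_{j+1}+\rho^{-1}v_{j-1}\big)-tv_j,\qquad0\le j\le q-2,\quad v_{-1}=0 .
\]
For $t=\cos\phi\in[-\frac12,\frac12]$, its kernel is spanned by the vector $v$ with $v_j=\rho^{-j}\sin((j+1)\phi)$. This vector satisfies $\frac34\le\nm v^2\le(1-e^{-2h})^{-1}\le1/h$.

Deleting the first column of $\B D(t)$ leaves $f(\B J)$, where $\B J$ is the lower shift matrix and $f(\zeta)=\frac12(\rho-2t\zeta+\zeta^2/\rho)$. The zeros $\rho e^{\pm\ii\phi}$ of $f$ lie outside the closed unit disc, and
\[
|f(e^{\ii\psi})|^2=(\cos\psi-t\cosh h)^2+(1-t^2)\sinh^2h\ge\tfrac34h^2 .
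\]
By von Neumann's inequality, $\|f(\B J)^{-1}\|\le\max_{|\zeta|=1}1/|f(\zeta)|$. Hence
\begin{align}\label{eq:sv}
\B D(t)\B D(t)^\top\succeq\tfrac34h^2\,\IM\qquad\text{for }|t|\le\tfrac12 .
\end{align}

Write $\B D(t)=\B D_0-t\B E$ with $\B E=[\IM\ \ 0]$, and let $e$ be the last coordinate vector. The matrix
\[
\B H(t)=\B D(t)^\top\B D(t)+t^2ee^\top-t^2\IM=\B D_0^\top\B D_0-t(\B D_0^\top\B E+\B E^\top\B D_0)
\]
is affine in $t$. For $|t|\le\frac12$, the second smallest eigenvalue of $\B H(t)+t^2\IM$ is at least $\frac34h^2$ by~\eqref{eq:sv}. Testing with $v$ shows that the smallest one is at most $\rho^{-2(q-1)}$. For large $q$, they are therefore at least $h^2/2$ apart. The lowest unit eigenvector $u$ satisfies $\nm{\B D(t)u}\le\rho^{-(q-1)}$. By~\eqref{eq:sv}, its distance from $\pm v/\nm v$ tends to zero as $q\to\infty$, uniformly in $t$.

\emph{The family.} For a scalar $x$, let
\[
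\B N(x)=\B H(x/2)+(16+2x)\IM=\B N_0+x\B N_1,
\]
and let $u(x)$ be its lowest unit eigenvector. Since $\nm{\B D_0}\le\cosh h\le1.13$, we have
\[
16\,\IM\preceq\B N_0\preceq17.3\,\IM,\qquad0.8\,\IM\preceq\B N_1\preceq3.2\,\IM .
\]
Take $\Am=\IM$ and
\[
\Bm(\gamma)=\IM_k\otimes\sum_{i=1}^p\IM\otimes\dots\otimes\B N(\gamma_i)\otimes\dots\otimes\IM,
\]
with $\B N(\gamma_i)$ in the $i$th position. This family is regular. On $[-1,1]^p$ we have $\Bm(\gamma)\preceq21p\,\IM$, so the relative gap is at least $h^2/(42p)\ge\gap$, and
\[
\cU(\gamma)=\R^k\otimes u(\gamma_1)\otimes\dots\otimes u(\gamma_p).
\]

\emph{Counting dimensions.} Let $n=\lfloor\log(1/\epsilon)/(2ph)\rfloor$. For $\epsilon\le c$ we have $nh\ge1$. Let $\phi$ be uniform on $[\pi/3,2\pi/3]$, and consider the $n\times n$ matrix with entries $\E[\sin(j\phi)\sin(l\phi)]$. Its norm is at most $3/2$, by orthogonality of the sines on $[0,\pi]$. Its diagonal entries are
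\[
\frac12-\frac{(-1)^j}2\cdot\frac{\sin(j\pi/3)}{j\pi/3}\ge\frac14 .
\]
Comparing with the trace shows that at least $n/12$ of its eigenvalues are at least $1/8$. For $q\ge n$, interlacing and $\nm v^2\le1/h$ show that $\E[vv^\top/\nm v^2]$ has at least $n/12$ eigenvalues of size at least $he^{-2hn}/8$. Hence, for large $q$, the matrix
\[
\B C=\E\big[u(2\cos\phi)u(2\cos\phi)^\top\big]
\]
has at least $n/12$ eigenvalues of size at least $he^{-2hn}/16$.

Draw $\gamma_1,\dots,\gamma_p$ independently with the law of $2\cos\phi$. Let $w=e_i\otimes u(\gamma_1)\otimes\dots\otimes u(\gamma_p)$, where $e_i$ is a uniformly random coordinate vector of $\R^k$. Then $w\in\cU(\gamma)$ is a unit vector, and $\E\,ww^\top=k^{-1}\IM_k\otimes\B C^{\otimes p}$. For any subspace $\cV$, the quantity $\E\dist(w,\cV)^2$ is at least the sum of all but the largest $\dim\cV$ eigenvalues of this matrix. If $\dim\cV\le\frac k2(n/12)^p$, we obtain
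\[
\E\dist(w,\cV)^2\ge\frac12\Big(\frac{nh\,e^{-2hn}}{192}\Big)^p\ge\frac{\epsilon}{2\cdot192^p}>2\epsilon^2
\]
for $\epsilon\le c$. These distances are Euclidean, and $\Bm_0$ has condition number less than $2$. So $\sin\theta(\cU(\gamma),\cV)>\epsilon$ for some $\gamma$. We conclude that $\cN(\epsilon)>\frac k2(n/12)^p\ge ck\gap^{-p/2}\log^p(1/\epsilon)$.

\subsection{The lower bounds in Corollary~\ref{cor:cca}}
Write $\B N(x)=\B N(-4)+(4+x)\B N_1$, and note that $\B N(-4)\succeq3\IM$. For independent weights, take cross-covariance $\IM$ and regularized covariances
\[
\IM_k\otimes\B N(\gamma_1)\otimes\IM\qquad\text{and}\qquad\IM_k\otimes\IM\otimes\B N(\gamma_2).
\]
At $\gamma_1=\gamma_2=-4$ the joint covariance is positive definite, so it is the empirical covariance of some data set. In each view, apply the congruence by $\B N_1^{-1/2}$ on the relevant factor. This turns the penalty into $(4+\gamma_i)\IM$ and preserves all correlations and $\Bm_0$-angles. We thus have a ridge CCA problem with $\bar r_i=4$, and rescaling the views gives any other $\bar r_i$.

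In the original coordinates, the whitened cross-covariance is $\IM_k\otimes\B N(\gamma_1)^{-1/2}\otimes\B N(\gamma_2)^{-1/2}$. Its relative gap is at least $1-\sqrt{1-h^2/42}\ge h^2/84\ge\gap$. The top-$k$ canonical space of each view is $\R^k\otimes u(\gamma_1)\otimes u(\gamma_2)$. Projecting an approximating subspace onto the first view, the count above applies with $p=2$.

For tied weights, take both regularized covariances equal to $\IM_k\otimes\B N(\gamma)$. The whitened cross-covariance is then $\IM_k\otimes\B N(\gamma)^{-1}$, and the same argument applies with $p=1$.

\end{document}
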